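# DETECTING A NONCONSTANT HURST FUNCTION

Claude

*Autonomous unpublished manuscript*

This paper determines how far the Hurst function of a multifractional Brownian motion must be from a constant before the departure can be detected from one realization on a regular grid of $n^d$ points. The Hurst function takes values in a known compact subinterval of $(0,1)$, the scale is an unknown constant, and distance is the root mean square over the grid outside a fixed neighborhood of the origin. For known Hölder smoothness $p\ge0$ and mean level $h$, the minimax separation rate in every dimension is $(n^d\log^2n)^{-2s/(4s+d)}$, where $s=\max(p,h+d/4)$. The case $p=0$ imposes no smoothness at all. For $p<h+d/4$, the rate is polynomially faster than its counterpart in nonparametric regression. The lower bound also limits the accuracy of honest confidence sets.

## 1. Introduction

Fractional Brownian motion (fBm), studied by Mandelbrot and Van Ness [13], describes the roughness of a signal by a single number, the Hurst index. Multifractional Brownian motion (mBm) [3, 15] lets that number depend on location. Choosing between the two models amounts to asking whether a Hurst function is constant.

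We use the $d$-dimensional mBm of Herbin [10], normalized as in Shen and Hsing [17]. Let $W$ be real Gaussian white noise on $\mathbb R^d$, write $\operatorname{cas}=\cos+\sin$, and put

$$B(t,h)=\kappa(h)\int\frac{\operatorname{cas}(\omega\cdot t)-1}{|\omega|^{h+d/2}}\,W(d\omega),\qquad \kappa(h)^{-2}=2\int\frac{1-\cos\omega_1}{|\omega|^{2h+d}}\,d\omega .$$

The covariance of $B(t,h)$ and $B(t',h')$ is $R_1-R_2$, where

$$R_1=\mathcal D(h,h')\big(|t|^{h+h'}+|t'|^{h+h'}\big),\qquad R_2=\mathcal D(h,h')|t-t'|^{h+h'},\tag{1.1}$$

and $\mathcal D(h,h')=\kappa(h)\kappa(h')/\{2\kappa^2((h+h')/2)\}$.

**Definition 1.1.** The mBm with Hurst function $H:(0,1)^d\to(0,1)$ and scale $\sigma>0$ is $X(t)=\sigma B(t,H(t))$. Its law is denoted by $\mathbb P_{H,\sigma}$.

The data are the values of $X$ on $\Omega_n=\{(j-1/2)/n:1\le j\le n\}^d$. Improving on Bardet and Surgailis [2], Shen and Hsing [17] estimate a $p$-smooth Hurst function at the rate

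$$(n^d\log^2n)^{-p/(2p+d)},\tag{1.2}$$

under conditions on $p\ge1$, $d\le3$ and the range of $H$. They prove a matching lower bound for $d=1$. This is the rate for a regression in which $H$ is observed on $\Omega_n$ with errors of size $1/\log n$. Their bound on the Kullback–Leibler divergence [17, Proposition 8.1], however, contains a term involving the derivative of $H$, which has no counterpart in regression. We show that oscillations of $H$ do carry additional information, and that it changes the optimal rate of detection.

A heuristic calculation explains the effect. Perturb a constant $h$ by about $k^d$ bumps of width $1/k$, height $a$ and random signs. The change in the variance of the increments has signal-to-noise ratio $a(n/k)^{d/2}\log n$ per bump. The perturbation also adds approximately $(H(t)-h)\partial_hB(t,h)$ to the path, with signal-to-noise ratio $ak^h$ per bump. To escape detection, both ratios should be $O(k^{-d/4})$. The second requirement, $a=O(k^{-h-d/4})$, acts like a smoothness condition of order $h+d/4$ that the process supplies by itself.

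Several tests concerning Hurst functions are available. Bertrand et al. [4] propose a goodness-of-fit test, and Bibinger [5] gives CUSUM tests for fBm. Mies and Wilkens [14] give a test of constancy for the related Itô-mBm that is consistent against fixed alternatives with Hölder exponent above $1/2$. Minimax tests of constant volatility are studied in [6]. To our knowledge, no minimax separation rate has been obtained for mBm, nor has a test been shown to have uniform power without regularity of $H$. For regression the theory is classical [1, 9, 11].

The paper is organized as follows. Section 2 constructs a test tuned to a working value of the Hurst index. Section 3 gives the lower bound, the properties of that test, and a consequence for confidence sets. Section 4 chooses the working value from the data and attains the lower bound at all levels simultaneously. Section 5 discusses the scope of the results, and Section 6 contains the proofs.

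## 2. Basic formulation of the test

Fix $I=[h_-,h_+]$ with $0<h_-<h_+<1$, and fix $\delta\in(0,1)$, $p\ge0$ and $M>0$. Let $\mathcal H_0$ be the set of **all** functions $(0,1)^d\to I$. For $p>0$, let $\mathcal H_p$ consist of those whose derivatives of order $\lceil p\rceil-1$ are Hölder continuous with exponent $p+1-\lceil p\rceil$ and constant $M$.

As in [17], we exclude a neighborhood of the origin from the loss. Put $U=\{t\in(0,1)^d:|t|\ge\delta\}$ and $U_n=U\cap\Omega_n$. For a finite set $A$, let $\|f\|_A^2$ be the average of $f^2$ over $A$. With $\bar H$ the average of $H$ over $U_n$, define

$$\Delta_n(H)=\|H-\bar H\|_{U_n},\qquad s(h)=\max(p,h+d/4),\qquad \rho_n(h)=(n^d\log^2n)^{-\frac{2s(h)}{4s(h)+d}}.$$

Constants implicit in $\lesssim$ and $\asymp$ may depend on $d,I,\delta,p,M$. Note that $\rho_n(h)\asymp\rho_n(h')$ if $|h-h'|\lesssim1/\log n$.

Choose a working value $h_0\in I$ and write $s=s(h_0)$, $\rho=\rho_n(h_0)$ and $\tau=\rho\log n$. Fix an integer $q\ge\max\{p,\,1+2d(d+2)/h_-\}$, and set

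$$L=\lfloor n\rho^{1/s}\rfloor,\qquad \delta_0=\delta/(2\sqrt d),\qquad k=4\lfloor\delta_0n/(4q^2L)\rfloor .$$

For large $n$, $L\ge n^{h_-/(d+2)}$ and $k$ exceeds a fixed positive power of $n$. Moreover,

$$k^{-s}\asymp\rho,\qquad \tau^2\asymp k^{d/2}n^{-d}\asymp(Ln)^{-d/2},\qquad L^{(1-q)/2}\le n^{-d}.\tag{2.1}$$

A *window* is a cube of grid points divided into $k^d$ cubic *blocks*. Each block is divided into $L^d$ cubic *cells*, and each cell has $q^2$ points per side. A window thus has $N=(kL)^d\asymp n^d$ cells.

Cover $\Omega_n$ by windows that advance by half a side in each coordinate, shortening the last step to fit, and keep those meeting $U_n$. Their number is bounded, and their convex hulls lie in $\{|t|\ge\delta/2\}$. By increasing coordinates, each is linked to the window at the corner $(1,\dots,1)$ through a chain in which consecutive windows share at least half their points. Let $t_*$ be the grid point nearest that corner.

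Fix a window. For a cell or block $A$, let $\Pi_A$ be the least squares projection onto polynomials of total degree less than $q$ on $A$. Put

$$[x]_A=\|x-\Pi_Ax\|_A,\qquad e_A(x)=[x]_A^2,\qquad e_A=e_A(X).$$

Split the window into four equal slabs along the first coordinate. If $\mathcal A$ is the family of cells or the family of blocks, let $S_i^{\mathcal A}(x)$ be the average of $e_A(x)$ over the members of $\mathcal A$ in slab $i$.

For a vector $y=(y_z)$ indexed by cells, write $\bar y$ for its average and $P_0y$ for its blockwise average. Put $\langle y,y'\rangle=N^{-1}\sum_zy_zy_z'$ and $\|y\|^2=\langle y,y\rangle$. Let $P$ be the orthogonal projection onto vectors that, on each block, are polynomials of degree less than $q$ in the cell index. Let $D(z,z')$ be the maximum-norm distance between cell indices. Obtain $P^\circ$ from $P$ by setting to zero all entries with $D(z,z')\le L^{1/4}$.

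On polynomials of degree less than $q^2$, the root mean square over a regular grid with at least $q^2$ points per side is equivalent to the supremum over its convex hull, uniformly in the grid. Consequently,

$$|P_{zz'}|\lesssim L^{-d},\qquad \|P-P^\circ\|_{\rm op}\lesssim L^{-3d/4}.\tag{2.2}$$

Write $e=(e_z)$. Given $K\ge1$, the test $\Phi_n(h_0)$ accepts constancy if the following hold in every window:

- **[T1]** $|X(t)-X(t')|\le k^{-h_-/2}|X(t_*)|$ whenever $t,t'$ belong to the same block.
- **[T2]** $e_z\le\bar e\log^2n$ and $|(P_0e)_z-\bar e|\le L^{-d/4}\bar e$ for all cells $z$.
- **[T3]** $|S_i^{\mathcal A}(X)-S_{i+2}^{\mathcal A}(X)|\le K(\#\mathcal A)^{-1/2}\{S_i^{\mathcal A}(X)+S_{i+2}^{\mathcal A}(X)\}$ for $i=1,2$ and both families $\mathcal A$.
- **[T4]** $|\langle e-\bar e,P^\circ(e-\bar e)\rangle|\le K\tau^2\bar e^2$.

The first two conditions exclude gross departures. Condition [T3] detects rapid oscillations of $H$, and [T4] detects slow ones. All four are invariant under rescaling of $X$.

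## 3. Asymptotic properties

We first state the lower bound. It holds even when $\sigma$ and the null value of the Hurst index are known.

**Theorem 3.1.** *For every $\alpha\in(0,1)$ there is $c>0$ with the following property. For all large $n$ and all $h\in[h_-+1/\log n,\,h_+-1/\log n]$, there is a finite set $\mathcal F\subset\mathcal H_p$ of infinitely differentiable functions satisfying*

$$\sup_t|H(t)-h|\le1/\log n,\qquad \Delta_n(H)\ge c\rho_n(h),$$

*such that every test based on $\{X(t):t\in\Omega_n\}$ obeys*

$$\mathbb P_{h,1}(\text{reject})+\max_{H\in\mathcal F}\mathbb P_{H,1}(\text{accept})\ge1-\alpha .$$

The next theorem gives the size and power of the test in Section 2.

**Theorem 3.2.** *The following hold uniformly in $h_0\in I$ and $\sigma>0$.*

(i) *There is $C$, not depending on $K$, such that $\sup_{h\in I}\mathbb P_{h,\sigma}(\Phi_n(h_0)\text{ rejects})\le C/K+o(1)$.*

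(ii) *Given $K$, $\alpha\in(0,1)$ and $C_0\ge0$, there is $C$ such that, for all large $n$, every $H\in\mathcal H_p$ with $\bar H\ge h_0-C_0/\log n$ and $\mathbb P_{H,\sigma}(\Phi_n(h_0)\text{ accepts})\ge\alpha$ satisfies $\Delta_n(H)\le C\rho_n(h_0)$.*

**Remarks.**

(i) Taking $h_0=h_-$ shows that the minimax separation rate over all of $\mathcal H_p$ is $\rho_n(h_-)$, including its logarithmic factor.

(ii) For all $0\le p\le h+d/4$,

$$\rho_n(h)=(n^d\log^2n)^{-\frac{4h+d}{8h+4d}}.\tag{3.1}$$

Thus assuming smoothness up to order $h+d/4$ does not improve the rate. In the regression described after (1.2), the separation rate is $(n^d\log^2n)^{-2p/(4p+d)}$ for $p>d/4$. For smaller $p$ it is $n^{-d/4}$ up to logarithms (cf. [1, 9, 11]). Both are polynomially slower than (3.1) when $p<h+d/4$.

(iii) For departures from ordinary Brownian motion, (3.1) is $(n\log^2n)^{-3/8}$. For $d=2$ and $h=1/2$, it is $(n^2\log^2n)^{-1/3}$. In that case, arbitrary departures are detected at the rate (1.2) at which twice differentiable Hurst functions are estimated.

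By the usual relation between tests and confidence sets (cf. [16]), Theorem 3.1 also limits how much accuracy can be certified from the data.

**Corollary 3.3.** *Let $\alpha\in(0,1/3)$, and let $\mathcal C_n$ be confidence sets with $\mathbb P_{H,1}(H\in\mathcal C_n)\ge1-\alpha$ for all $H\in\mathcal H_p$. There is $c>0$ such that, for each $h\in(h_-,h_+)$ and all large $n$, the $\|\cdot\|_{U_n}$-diameter of $\mathcal C_n$ is at least $c\rho_n(h)$ with $\mathbb P_{h,1}$-probability at least $1-3\alpha$.*

In particular, confidence sets valid over $\mathcal H_0$ cannot shrink at the rate (1.2) for any smoothness index above $2h+d/2$, even when the true Hurst function is the constant $h$.

## 4. Plug-in testing when the level is unknown

The rate $\rho_n(h)$ is nonincreasing in $h$, so the choice $h_0=h_-$ can be conservative. We remove this loss in three steps.

(i) With $\bar e$ computed in the corner window of $\Phi_n(h_-)$, form the pilot estimate $\widehat h=\log\{X^2(t_*)/\bar e\}/(2\log n)$.

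(ii) Let $\widehat h_0$ be a nearest point to $\widehat h$ in $I\cap(h_-+\mathbb Z/\log n)$.

(iii) Let $\Phi_n^*$ accept if both $\Phi_n(h_-)$ and $\Phi_n(\widehat h_0)$ accept.

**Theorem 4.1.** *For every $\alpha\in(0,1)$ there are $K$ and $C$ such that, for all large $n$ and all $\sigma>0$,*

$$\sup_{h\in I}\mathbb P_{h,\sigma}(\Phi_n^*\text{ rejects})\le\alpha,\qquad \sup_{H\in\mathcal H_p:\ \Delta_n(H)\ge C\rho_n(\bar H)}\mathbb P_{H,\sigma}(\Phi_n^*\text{ accepts})\le\alpha .$$

The alternatives in Theorem 3.1 satisfy $\rho_n(\bar H)\asymp\rho_n(h)$. Hence $\Phi_n^*$ is rate optimal at all levels simultaneously.

## 5. Discussions and extensions

The rates are unchanged if the root mean square in $\Delta_n$ is replaced by the normalized $\ell^r$ norm, $1\le r\le2$. The upper bound follows by comparison of norms, and the alternatives used for Theorem 3.1 are separated from the constants by the same order in $\ell^1$.

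The test is designed to establish the rate. We have not optimized $q$ or the constants, and we make no claim about finite-sample performance. Adaptation to $p$, a spatially varying $\sigma$, and the case $\delta=0$ are not treated. Nor do the results assert that an irregular Hurst function can be estimated.

## 6. Proofs

Throughout, $\sigma=1$ and $n$ is large.

### 6.1. Proof of Theorem 3.1

We use the random-sign prior and second moment method of Ingster; see [11]. The obstacle is that the low frequencies of $\partial_hB$ produce large eigenvalues in the covariance perturbation. We therefore reveal most of the low-frequency noise to the statistician, which turns its effect into a shift of the mean.

Let $\theta\in(0,1/4)$ be small; implicit constants will not depend on it. In this subsection, set

$$s=s(h),\quad k=\lceil\rho_n(h)^{-1/s}\rceil,\quad a=\theta k^{-s},\quad\beta=h+d/2,\quad\beta'=\beta-1/\log n .$$

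Then $n/k\to\infty$, $2\beta'\ge d+2h_-$, and

$$a^2k^{2h}+a^2(n/k)^d\log^2n\le2\theta^2k^{-d/2},\qquad k^{d/4}a\log^ln\to0\ \text{ for every }l.\tag{6.1}$$

Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $|\varphi|\le1$. Let $\mathcal J$ index the cubes $(j+(0,1)^d)/k$, $j\in\mathbb Z^d$, contained in $U$, so that $\#\mathcal J\asymp k^d$. For $x\in\mathbb R^{\mathcal J}$, put $\varphi_x(t)=\sum_jx_j\varphi(kt-j)$. Take

$$\mathcal F=\{H_\xi=h+a\varphi_\xi:\ \xi\in\{-1,1\}^{\mathcal J}\}.$$

Since $s\ge p$ and $a\le1/\log n$, we have $\mathcal F\subset\mathcal H_p$ for small $\theta$. Riemann approximation on each cube gives $\Delta_n(H_\xi)\gtrsim a$.

Write $\langle\omega\rangle=\max(k,|\omega|)$ and $\|u\|_{(r)}^2=\int\langle\omega\rangle^{2r}|\widehat u(\omega)|^2d\omega$, and let $m=d+1$. By Plancherel's theorem,

$$\|u\|_{(\beta)}^2\lesssim k^{2\beta}\sum_{|\gamma|\le m}k^{-2|\gamma|}\|\partial^\gamma u\|_{L^2}^2.\tag{6.2}$$

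If $|\partial^\gamma g|\lesssim k^{|\gamma|}$ for $|\gamma|\le m$, then multiplication by $g$ is uniformly bounded in $\|\cdot\|_{(r)}$ for $0\le r\le m$. This is the standard Sobolev multiplier bound after rescaling by $k$.

Let $\mathcal S$ be the space of real functions with $\|u\|_{(\beta)}<\infty$, and let $\Lambda$ be the Fourier multiplier with symbol $\kappa'(h)/\kappa(h)-\log|\omega|$. Since $2\beta>d$, the subspace $\mathcal S_0=\{u\in\mathcal S:u(0)=\Lambda u(0)=0\}$ is closed and has codimension two. For a function $v$ defined on the grid, put

$$\|v\|_*=\inf\{\|u\|_{(\beta)}:u\in\mathcal S_0,\ u=v\text{ on }\Omega_n\}.$$

**Lemma 6.1.** *If $g$ is supported in $\overline U$, $u\in\mathcal S$ and $\omega\in\mathbb R^d$, then*

(i) $\|g\|_*\lesssim\|g\|_{(\beta')}$;

(ii) $\|g\operatorname{cas}(\omega\,\cdot)\|_*\lesssim(\langle\omega\rangle\wedge n)^\beta k^{-\beta}\|g\|_{(\beta)}$;

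(iii) $\|\varphi_\xi\Lambda u\|_*\lesssim\|u\|_{(\beta)}\log n$.

*Proof.* (i) Let $g_1$ interpolate $g$ on $(\mathbb Z+1/2)^d/n$ and have spectrum in $[-\pi n,\pi n]^d$. On that cube, $\widehat g_1(\omega)=\sum_{j\in\mathbb Z^d}\pm\widehat g(\omega+2\pi nj)$ and $\sum_j\langle\omega+2\pi nj\rangle^{-2\beta'}\lesssim\langle\omega\rangle^{-2\beta'}$. Since $n^{\beta-\beta'}$ is constant, the Cauchy–Schwarz inequality gives

$$\|g_1\|_{(\beta)}\lesssim\|g_1\|_{(\beta')}\lesssim\|g\|_{(\beta')}.$$

Multiply $g_1$ by a fixed smooth, compactly supported function that equals one on $\overline U$ and vanishes near the origin. The product $g_2$ still interpolates $g$ on $\Omega_n$ and satisfies the same bound.

Away from the origin, the Fourier transform of $\log|\omega|$ is a nonzero multiple of $|t|^{-d}$. Thus $\Lambda g_2(0)=c_d\int g_2(t)|t|^{-d}dt$ with $c_d\ne0$. We cancel this quantity by subtracting a multiple of a fixed nonnegative bump supported in $(2,3)^d$. The correction has norm $\lesssim k^\beta\|g_2\|_{L^2}\lesssim\|g_2\|_{(\beta)}$, and the result lies in $\mathcal S_0$. The same correction shows that $\|v\|_*$ is finite for every $v$.

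(ii) On the grid, $\operatorname{cas}(\omega\cdot t)=\pm\operatorname{cas}(\widetilde\omega\cdot t)$ for some $\widetilde\omega$ with $|\widetilde\omega|\le|\omega|\wedge\pi\sqrt d\,n$. Apply (i) and the inequality $\langle\omega'\pm\widetilde\omega\rangle\le2\langle\omega'\rangle\langle\widetilde\omega\rangle/k$.

(iii) For $|\omega|\ge1$, we have $(1+\log|\omega|)\langle\omega\rangle^{\beta'-\beta}\lesssim\log n$. For this part of $\Lambda u$, use (i) and the multiplier bound. The part with $|\omega|<1$ has derivatives of order at most $m$ bounded by $C\|u\|_{L^2}$, because the symbol is locally square integrable. For it, use (i) and (6.2). $\square$

*Step 1: conditioning.* Write $W=wW_1+(1-w^2)^{1/2}W_2$, where $W_1,W_2$ are independent white noises and $w(\omega)=(1\wedge|\omega|/k)^\beta$. Then

$$B(t,h)=Y(t)-Y(0)+V(t),\qquad\partial_hB(t,h)=\Lambda Y(t)-\Lambda Y(0)+V_1(t),$$

where $Y(t)=\kappa(h)\int\operatorname{cas}(\omega\cdot t)\langle\omega\rangle^{-\beta}W_1(d\omega)$. The processes $V$ and $V_1$ involve only $W_2$ and frequencies $|\omega|\le k$. Let $\mathcal G$ be the $\sigma$-field generated by $W_2$, $Y(0)$ and $\Lambda Y(0)$. The Gaussian process $Z=V_1-\Lambda Y(0)$ is $\mathcal G$-measurable, and on the unit cube

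$$\mathbb E|\partial^\gamma Z(t)|^2\lesssim k^{2|\gamma|},\qquad|\gamma|\le m.\tag{6.3}$$

The Cameron–Martin space of $Y$ is $\mathcal S$, with the norm multiplied by a constant of order one. Expand $Y=\sum_i\zeta_iu_i$ in an orthonormal basis such that $u_3,u_4,\dots$ span $\mathcal S_0$. The standard Gaussian sequence $\zeta=(\zeta_i)_{i\ge3}$ is independent of $\mathcal G$.

Let $\Gamma$ be the covariance matrix of $\sum_{i\ge3}\zeta_iu_i$ on $\Omega_n$. It is invertible, and $|\Gamma^{-1/2}v|\asymp\|v\|_*$. Define

$$S\zeta=\Gamma^{-1/2}\sum_{i\ge3}\zeta_iu_i,\qquad T_x\zeta=a\Gamma^{-1/2}\Big(\varphi_x\sum_{i\ge3}\zeta_i\Lambda u_i\Big),\qquad\mu_x=a\Gamma^{-1/2}(\varphi_xZ).$$

Here $SS^*=\mathrm{Id}$. By (6.2), $\|\varphi_x\|_{(\beta)}\lesssim k^{\beta-d/2}|x|$. Lemma 6.1(ii) therefore gives

$$\begin{aligned}\|T_x\|_{\rm HS}^2\lesssim a^2\mathbb E\|\varphi_x\Lambda Y\|_*^2&\lesssim\frac{a^2|x|^2}{k^d}\int\Big(\frac{\langle\omega\rangle\wedge n}{\langle\omega\rangle}\Big)^{2\beta}(1+\log^2|\omega|)\,d\omega\\&\lesssim a^2|x|^2(n/k)^d\log^2n\lesssim\theta^2k^{-d/2}|x|^2.\end{aligned}\tag{6.4}$$

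Lemma 6.1(iii) gives $\|T_\xi\|_{\rm op}\lesssim a\log n$. By (6.1), uniformly over sign vectors,

$$\|T_\xi\|_{\rm op}\to0,\qquad\|T_\xi\|_{\rm op}\|T_{\xi'}\|_{\rm HS}\to0.\tag{6.5}$$

Let $\Xi_j^2$ be the average of $\sum_{|\gamma|\le m}k^{-2|\gamma|}|\partial^\gamma Z|^2$ over cube $j$. By (6.3), $\mathbb E\Xi_j^4\lesssim1$. Lemma 6.1(i), (6.2) and (6.1) yield

$$|\mu_x|^2\lesssim a^2k^{2h}\sum_jx_j^2\Xi_j^2\lesssim\theta^2k^{-d/2}\sum_jx_j^2\Xi_j^2.\tag{6.6}$$

*Step 2: linearization.* Under $H_\xi$,

$$\Gamma^{-1/2}\big\{X-\mathbb E[B(\cdot,h)\mid\mathcal G]\big\}=\mu_\xi+(S+T_\xi)\zeta+\Gamma^{-1/2}(\mathcal R'+\mathcal R''),\tag{6.7}$$

where $\mathcal R'=a\varphi_\xi\sum_{i\le2}\zeta_i\Lambda u_i$ and $\mathcal R''=X-B(\cdot,h)-a\varphi_\xi\partial_hB(\cdot,h)$. Lemma 6.1(iii) gives $\mathbb E\|\mathcal R'\|_*^2\lesssim a^2\log^2n\to0$.

The white noise kernel of $\mathcal R''(t)$ is $g_\omega(t)(\operatorname{cas}(\omega\cdot t)-1)|\omega|^{-\beta}$. Here $g_\omega(t)$ is the first-order Taylor remainder of $y\mapsto\kappa(h+y)|\omega|^{-y}$ about zero, evaluated at $y=a\varphi_\xi(t)$. By the chain rule, for $|\gamma|\le m$,

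$$|\partial^\gamma g_\omega|\lesssim a^2k^{|\gamma|}\ell(\omega),\qquad\ell(\omega)=(1+|\log|\omega||)^m\exp(a|\log|\omega||).$$

Apply (6.2), with Lemma 6.1(i) for $|\omega|<1$ and Lemma 6.1(ii) at frequencies $\omega$ and $0$ otherwise. We obtain

$$\begin{aligned}\mathbb E\|\mathcal R''\|_*^2&\lesssim a^4\int\ell^2(\omega)(\langle\omega\rangle\wedge n)^{2\beta}(1\wedge|\omega|^2)|\omega|^{-2\beta}d\omega\\&\lesssim a^4(k^{2\beta}+n^d\log^{2m}n)\lesssim a^2k^{d/2}\log^{2m}n\to0 .\end{aligned}$$

The last term of (6.7) therefore has the form $r+R\zeta$, where $r$ is $\mathcal G$-measurable, $R$ is deterministic, and $\mathbb E|r|^2+\|R\|_{\rm HS}^2\to0$.

Put $A_x=ST_x^*+T_xS^*$. By (6.5), the conditional covariance of (6.7) differs from $\mathrm{Id}+A_\xi$ by $o(1)$ in Hilbert–Schmidt norm, and both matrices tend to the identity in operator norm. Apply the Gaussian Kullback–Leibler formula and Pinsker's inequality. The conditional law of (6.7) is then within $o(1)$ of $N(\mu_\xi,\mathrm{Id}+A_\xi)$ in expected total variation, uniformly in $\xi$. Under the null it is exactly $N(0,\mathrm{Id})$.

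*Step 3: the second moment.* A vector with law $N(\mu_\xi,\mathrm{Id}+A_\xi)$ is the sum of independent vectors with laws $N(\mu_\xi,\mathrm{Id}/2)$ and $N(0,\mathrm{Id}/2+A_\xi)$. Reveal both. Their likelihood ratio $\mathcal L_\xi$ with respect to the null satisfies

$$\mathbb E_0[\mathcal L_\xi\mathcal L_{\xi'}\mid\mathcal G]=\exp(2\mu_\xi\cdot\mu_{\xi'})\det(\mathrm{Id}-4A_\xi A_{\xi'})^{-1/2}=\exp\{2\xi^TG\xi'+o(1)\}.$$

Here $G$ is the positive semidefinite matrix with $x^TGx=|\mu_x|^2+\|A_x\|_{\rm HS}^2$. The error in expanding the log determinant is $O(\|A_\xi A_{\xi'}\|_{\rm HS}^2)$, which is $o(1)$ by (6.5).

By (6.4) and (6.6), $G\le C\theta^2k^{-d/2}\operatorname{diag}(1+\Xi_j^2)$, so $\mathbb E\|G\|_{\rm HS}^2\lesssim\theta^4$. Hence $\|G\|_{\rm HS}\le\theta$ except on an event of probability $O(\theta^2)$.

Now take $\xi,\xi'$ independent and uniform. Since $\cosh y\le\exp(y^2/2)$, replacing them successively by standard Gaussian vectors can only increase the expectation of $\exp(2\xi^TG\xi')$. When $\|G\|_{\rm HS}\le\theta$, that expectation is thus at most

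$$\det(\mathrm{Id}-4G^2)^{-1/2}\le(1-4\theta^2)^{-1/2}.$$

The variables generating $\mathcal G$ have the same law under all hypotheses. It follows that the total variation distance between $\mathbb P_{h,1}$ and the uniform mixture of the $\mathbb P_{H_\xi,1}$, restricted to the grid, is at most $C\theta+o(1)$. Choosing $\theta$ small proves the theorem. $\square$

### 6.2. Proof of Theorem 3.2

For $t$ in a cell or block $A$, write $\lambda_tx=x(t)-\Pi_Ax(t)$. This functional annihilates polynomials of degree less than $q$. By the norm equivalence preceding (2.2), the entries of $\Pi_A$ are $O(1/\#A)$, so the coefficients of $\lambda_t$ have bounded absolute sum. Let $\ell_A$ be the diameter of $A$.

*Proof of* (i). Suppose $H\equiv h$. Then $\mathbb Ee_A$ does not depend on the position of $A$, and $\mathbb Ee_A\asymp\ell_A^{2h}$. For the lower bound, let $A$ have $m$ points per side. Up to a constant, $e_A$ dominates the mean square of the $q$th differences within $A$ along the first axis at lag $\lfloor m/(2q)\rfloor/n$. Each such difference has variance of order $\ell_A^{2h}$.

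For two cells, or two blocks, at index distance $D$, Taylor expansion of $|t-t'|^{2h}$ in both variables gives

$$|\operatorname{Cov}(\lambda_tX,\lambda_{t'}X)|\lesssim\ell_A^{2h}(1+D)^{2-2q}.\tag{6.8}$$

For $D\le1$ no expansion is needed. The last factor is summable over $\mathbb Z^d$. Thus an average of $j$ distinct variables $e_A/\mathbb Ee_A$ from one family has variance $O(1/j)$, and [T3] fails with probability $O(K^{-2})+o(1)$.

All moments of a Gaussian polynomial of fixed degree are bounded in terms of its second moment [12, Chapter 5]. A union bound therefore gives the second part of [T2] with probability $1-o(1)$. The first part follows from the exponential tails of $e_z/\mathbb Ee_z$. Condition [T1] follows from Gaussian tails, since the increments there have standard deviation $O(k^{-h_-})$ and $\operatorname{Var}X(t_*)\asymp1$.

For [T4], put $y_z=e_z/\mathbb Ee_z-1$ and expand

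$$\langle y-\bar y,P^\circ(y-\bar y)\rangle=\langle y,P^\circ y\rangle-2\bar y\langle y,P^\circ1\rangle+\bar y^2\langle1,P^\circ1\rangle.\tag{6.9}$$

The covariance matrix of $y$ has bounded operator norm, so the last two terms have expected absolute value $O(1/N)$. The first has mean $O(n^{-d})$ by (6.8) and (2.1).

The fourth joint cumulants of squares of centered Gaussian variables are sums of cyclic products of covariances. By (6.8), the absolute values of the fourth joint cumulants of $y$ sum to $O(N)$. Hence

$$\operatorname{Var}\langle y,P^\circ y\rangle\lesssim N^{-2}\Big(\sum_{z,z'}(P^\circ_{zz'})^2+NL^{-2d}\Big)\lesssim k^dN^{-2}\asymp\tau^4.$$

Since $\bar y\to0$ in probability, [T4] fails with probability $O(1/K)+o(1)$. Summing over the windows proves (i). $\square$

Part (ii) requires five lemmas. The first transfers an inequality satisfied by the random path to the deterministic functions

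$$x_\psi(t)=F_\psi(t,H(t)),\qquad F_\psi(t,h)=\operatorname{Cov}(B(t,h),W(\psi)),\qquad\psi\in C_c^\infty(\mathbb R^d\setminus\{0\}).$$

We use the Carbery–Wright inequality [7, Theorem 8] in the following form. There is a universal $C$ such that every nonzero polynomial $T$ of degree at most four in a standard Gaussian vector satisfies

$$\mathbb P\big(|T|\le\varepsilon(\mathbb ET^2)^{1/2}\big)\le C\varepsilon^{1/4},\qquad\varepsilon>0.\tag{6.10}$$

**Lemma 6.2.** *Let $T$ be a homogeneous polynomial of degree $j\le4$ on $\mathbb R^{\Omega_n}$, and let $S\ge0$ be a random variable. If $\mathbb P(|T(X)|\le S)\ge\alpha$, then*

$$|\mathbb ET(X)|\le C_\alpha\mathbb ES,\qquad|T(x_\psi)|\le C_\alpha\|\psi\|_{L^2}^j\,\mathbb ES .$$

*Proof.* By Markov's inequality, $|T(X)|\le2\mathbb ES/\alpha$ with probability at least $\alpha/2$. So (6.10) gives $(\mathbb ET^2(X))^{1/2}\le C_\alpha\mathbb ES$. If $\|\psi\|_{L^2}=1$, Gaussian integration by parts gives $\mathbb E[T(X)\mathrm{He}_j(W(\psi))]=j!\,T(x_\psi)$, where $\mathrm{He}_j$ is the monic Hermite polynomial. Both claims follow from the Cauchy–Schwarz inequality. $\square$

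The second lemma shows that $F_\psi$ can be prescribed almost freely. It resembles the density theorem for fractional harmonic functions in [8], although the proof is different.

**Lemma 6.3.** *Let $\mathcal K=\{t\in[0,1]^d:|t|\ge\delta/2\}\times I$. For every $F\in C^\infty(\mathbb R^d\times(0,1))$ and $\varepsilon>0$, there is $\psi$ such that all derivatives of $F-F_\psi$ of order at most $q$ are bounded by $\varepsilon$ on $\mathcal K$.*

*Proof.* By the Hahn–Banach theorem, it suffices to show that a distribution $\nu$ supported in $\mathcal K$ and annihilating every $F_\psi$ is zero. For a unit vector $\vartheta$, the function

$$G(\zeta,w)=\nu\big[\kappa(h)\{\exp(i\zeta\vartheta\cdot t)-1\}\exp(-wh)\big]$$

is entire on $\mathbb C^2$. Using the frequencies $\pm\exp(w)\vartheta$, we get $G(\exp w,w)=0$ for real $w$, and hence for complex $w$. In particular, $G(\zeta,\log\zeta+2\pi il)=0$ for all $\zeta>0$ and $l\in\mathbb Z$.

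These numbers are the Fourier coefficients of a distribution in $h$ supported in $I\subset(0,1)$. That distribution therefore vanishes. Consequently, for every test function $f(h)$, the distribution $g\mapsto\nu[g(t)f(h)]$ has constant Fourier transform. It is a multiple of the point mass at the origin, and it is supported away from the origin, so it is zero. Thus $\nu=0$. $\square$

For a cell or block $A$, let $H_A$ be the average of $H$ on $A$. We measure the irregularity of $H$ by

$$r_A=\sum_{|\gamma|+l\le q}[t^\gamma H^l]_A .$$

**Lemma 6.4.** *There is a function $\varrho$ on $A$, with $\|\varrho\|_A\lesssim r_A$, such that $|\lambda_tF(\cdot,H)|\le\varrho(t)$ whenever all derivatives of $F$ of order at most $q$ are bounded by one on $\operatorname{conv}(A)\times[\min_AH,\max_AH]$.*

*Proof.* If $u$ is a polynomial of degree less than $q$ with mean zero on $A$, then

$$\max_A|u|^q\lesssim[u^q]_A.\tag{6.11}$$

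Indeed, rescale $\operatorname{conv}(A)$ to the unit cube. The polynomials of degree less than $q$ that have supremum norm one and vanish somewhere in the cube form a compact set containing no constants. Their $q$th powers have degrees in $[q,q^2)$, so they stay a positive distance from the polynomials of degree less than $q$. The norm equivalence preceding (2.2) now gives (6.11).

Applying (6.11) to the centered first coordinate gives $\ell_A^q\lesssim r_A$. Next take $u=\Pi_AH-H_A$. This polynomial is bounded, so $|(H-H_A)^q-u^q|\lesssim|H-\Pi_AH|$. Therefore

$$\|(H-H_A)^q\|_A\lesssim[(H-H_A)^q]_A+[H]_A\lesssim r_A .$$

Expand $F$ to degree $q-1$ about $(t_A,H_A)$, for some $t_A\in A$. The Taylor polynomial is a bounded linear combination of the monomials $t^\gamma h^l$. The remainder at $(t,H(t))$ is $O(\ell_A^q+|H(t)-H_A|^q)$. We may thus take

$$\varrho(t)=C\Big\{\sum_{|\gamma|+l\le q}|\lambda_t((\cdot)^\gamma H^l)|+|H(t)-H_A|^q+r_A\Big\}.\qquad\square$$

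The next lemma explains why [T3] detects oscillations even when they are spread evenly over the window.

**Lemma 6.5.** *There is a finite set $\Psi$, not depending on $n$, $h_0$ or $H$, such that in every window and for both families $\mathcal A$,*

$$r_A^2\asymp\sum_{\psi\in\Psi}e_A(x_\psi),\qquad\frac1{\#\mathcal A}\sum_{A\in\mathcal A}r_A^2\lesssim\max_{\psi\in\Psi,\ i=1,2}|S_i^{\mathcal A}(x_\psi)-S_{i+2}^{\mathcal A}(x_\psi)| .$$

*Proof.* Slabs $i$ and $i+2$ are separated by at least $\delta_0/5$. There is therefore a fixed finite family of smooth step functions $\chi(t_1)$ with the following property. For either ordering of any such pair, some $\chi$ equals one on the convex hull of the first slab and zero on that of the second.

By Lemma 6.3, choose $\psi=\psi_{\chi,\gamma,l}$ so that $F_\psi$ approximates $\chi(t_1)t^\gamma h^l$ within $\varepsilon$, for each $|\gamma|+l\le q$. Let $\Psi$ be the resulting set. Lemma 6.4 gives

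$$\big|[x_\psi]_A-[\chi t^\gamma H^l]_A\big|\le C\varepsilon r_A .$$

For a sufficiently small fixed $\varepsilon$, there is thus $c>0$ such that $\sum_{\gamma,l}e_A(x_{\psi_{\chi,\gamma,l}})$ is at least $cr_A^2$ where $\chi=1$, and at most $cr_A^2/2$ where $\chi=0$. Lemma 6.4 also gives $e_A(x_\psi)\lesssim r_A^2$ for $\psi\in\Psi$. This proves the first claim.

For the second, take $\chi=1$ on the slab with the largest average of $r_A^2$, and $\chi=0$ on its partner. The corresponding differences of slab averages, summed over $\gamma,l$, are at least $c/2$ times that largest average. $\square$

For a cell $z$, put $v_z=\mathbb Ee_z$ and $o_z=\max_z|H-H_z|$. When $H\equiv h$, we have $v_z=V_n(h):=\upsilon(h)n^{-2h}$ for a fixed smooth positive function $\upsilon$.

**Lemma 6.6.** (i) *For a block $A$, $\mathbb Ee_A\lesssim r_A^2+k^{-2\min_AH}$.*

(ii) *If $o_z\le1/\log n$, then $v_z=V_n(H_z)\{1+O(o_z\log n)\}+O(r_z^2)$.*

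(iii) *Suppose $D=D(z,z')\ge2$ and $H$ varies by at most $1/\log n$ on $z\cup z'$. Then $0\le\operatorname{Cov}(e_z,e_{z'})\lesssim w_z^2w_{z'}^2$, where*

$$w_z=r_z+n^{-H_z}(o_z+D^{1-q})\log^qn .$$

*Proof.* The kernel $R_1$ in (1.1) is smooth near $\mathcal K\times\mathcal K$. Applying Lemma 6.4 in each variable bounds its contribution to $\operatorname{Cov}(\lambda_tX,\lambda_{t'}X)$ by $C\varrho(t)\varrho(t')$. For cells, which have a fixed number of points, this is $O(r_zr_{z'})$.

Part (i) now follows by bounding $R_2$ by its maximum on the block. For (ii), replacing $H$ by $H_z$ changes each value of $R_2$ on $z\times z$ by $O(n^{-2H_z}o_z\log n)$.

For (iii), suppose $|\partial_t^\gamma\partial_h^lF|\le(n/D)^{|\gamma|}$ for $|\gamma|+l\le q$ on $\operatorname{conv}(z)\times[\min_zH,\max_zH]$. With $t_z$ the first point of $z$,

$$F(t,H(t))=F(t_z,H(t))+F(t,H_z)-F(t_z,H_z)+O(o_z/D).$$

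Apply Lemma 6.4 to the first term and Taylor's theorem to the second. This gives

$$|\lambda_tF(\cdot,H)|\lesssim r_z+o_z/D+D^{-q}.\tag{6.12}$$

The derivatives of $R_2$ of order at most $q$ in each of $(t,h)$ and $(t',h')$ are bounded by $CJ^2(n/D)^{|\gamma|+|\gamma'|}$. Here $\gamma,\gamma'$ are the spatial orders and $J=(D/n)^{H_z}(1+|\log(D/n)|)^q$. We have both $J\lesssim1$ and $J\lesssim Dn^{-H_z}\log^qn$.

Using (6.12) in each variable, we conclude that $|\operatorname{Cov}(\lambda_tX,\lambda_{t'}X)|\lesssim w_zw_{z'}$. Finally, $\operatorname{Cov}(e_z,e_{z'})$ is twice the average square of these covariances. $\square$

*Proof of Theorem 3.2*(ii). Suppose the test accepts with probability at least $\alpha$. Then Lemma 6.2 applies to each inequality in [T1]–[T4]. Constants may now depend on $\alpha,K,C_0$, and all estimates are uniform in $H$ and $h_0$. Fix a window $Q$ and put $\eta_z=r_z^2/\bar v$.

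*Step 1: irregularity within cells.* By Lemmas 6.2 and 6.5, condition [T3] for cells gives $\bar\eta\lesssim n^{-d/2}$. The same lemmas applied to [T2] give

$$\eta_z+v_z/\bar v\lesssim\log^2n,\qquad(P_0\eta)_z+|(P_0v)_z/\bar v-1|\lesssim L^{-d/4}.\tag{6.13}$$

Thus $\|\eta\|^2\lesssim n^{-d/2}\log^2n$, and by (2.1),

$$L^{-3d/4}\|\eta\|^2+\bar\eta^2\lesssim\tau^2.\tag{6.14}$$

Since $\bar e$ is a nonnegative Gaussian quadratic form, $\mathbb E\bar e^2\le3\bar v^2$. For $\psi\in\Psi$, put $f_z=e_z(x_\psi)/\bar v$, so that $0\le f_z\lesssim\eta_z$. Condition [T4] gives $|\langle f-\bar f,P^\circ(f-\bar f)\rangle|\lesssim\tau^2$. By (2.2) and (6.14), $\|P_0f\|\le\|Pf\|\lesssim\tau$. Summing over $\Psi$ yields

$$\|P_0\eta\|\lesssim\tau.\tag{6.15}$$

*Step 2: a uniform bound.* By Lemma 6.3, choose a fixed $\psi$ with $\partial_hF_\psi\ge1/2$ on $\mathcal K$. For $t,t'$ in one block, [T1] implies

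$$|H(t)-H(t')|\lesssim|x_\psi(t)-x_\psi(t')|+k^{-1}\lesssim k^{-h_-/2}.\tag{6.16}$$

Average Lemma 6.6(ii) over a block $A$ and use (6.13) and (6.16). This gives $V_n(H_A)/\bar v\to1$ uniformly in $A$. Since $(\log V_n)'=-2\log n+O(1)$, the average $h$ of $H$ over $Q$ satisfies

$$\max_Q|H-h|=o(1/\log n),\qquad\bar v/V_n(h)\to1,\qquad|h-\bar H|=o(1/\log n).\tag{6.17}$$

The last assertion follows from the first by chaining windows. So far we have not used the assumption on $\bar H$ or any smoothness of $H$.

*Step 3: acceptance forces smoothness.* By (6.17) and the assumption on $\bar H$, Lemma 6.6(i) gives $\mathbb Ee_A\lesssim r_A^2+k^{-2h_0}$ for every block. Let $r^2$ be the average of $r_A^2$ over blocks. Condition [T3] and Lemmas 6.2 and 6.5 give

$$r^2\lesssim k^{-d/2}(r^2+k^{-2h_0}).$$

Hence $r\lesssim k^{-h_0-d/4}$. If $p>h_0+d/4$, Taylor's theorem also gives $[H]_A\lesssim k^{-p}$. In either case, with $\Pi$ the blockwise polynomial projection,

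$$\|H-\Pi H\|_Q\lesssim k^{-s}\asymp\rho.\tag{6.18}$$

Write $\Delta=\|H-h\|_Q$, $g_z=H_z-h$ and $\mathbf o=(o_z)$. On a cell of a block $A$, the polynomial $\Pi H-h$ varies by at most $C\|H-h\|_A/L$. Its values at the first points of the cells form a vector in the range of $P$. Thus (6.18) implies

$$\|\mathbf o\|+\|g-Pg\|\lesssim\rho+\Delta/L,\qquad\Delta-\|\mathbf o\|\le\|g\|\le\Delta.\tag{6.19}$$

*Step 4: the mean of the statistic in* [T4]. By Lemma 6.6(ii) and (6.17),

$$v_z/V_n(h)=1-2g_z\log n+\epsilon_z+\eta_z',$$

where $|\epsilon_z|\le\{o(1)|g_z|+Co_z\}\log n$ and $|\eta_z'|\lesssim\eta_z$. From (2.2) and (6.15), $\|P\eta'\|\lesssim\|P_0\eta\|\lesssim\tau$.

Put $y=(v-\bar v)/\bar v$. Since $\bar g=0$, (6.19) gives

$$\|Py\|\ge\Delta\log n-C\tau,\qquad\|y\|\lesssim\Delta\log n+\tau+\|\eta\|.$$

Together with (2.2) and (6.14), this shows that

$$\langle y,P^\circ y\rangle\ge\tfrac14\Delta^2\log^2n-C\tau^2.\tag{6.20}$$

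It remains to control the centered variables $\widetilde y=(e-v)/\bar v$. Put $b_z=\eta_z+o_z$. By (6.16), $o_z\log^{2q}n\le1$. Lemma 6.6(iii), (6.13) and (6.17) therefore give

$$|\mathbb E\widetilde y_z\widetilde y_{z'}|\lesssim b_zb_{z'}+(1+D(z,z'))^{2-2q}\log^{4q}n .$$

For $D\le1$, this follows instead from $\operatorname{Var}e_z\le2v_z^2$ and (6.13).

Expand as in (6.9). The matrix $P^\circ$ is block diagonal, has entries $O(L^{-d})$, and vanishes for $D\le L^{1/4}$. Hence (2.1), (6.15) and (6.19) yield

$$\big|\mathbb E\langle\widetilde y-\bar{\widetilde y},P^\circ(\widetilde y-\bar{\widetilde y})\rangle\big|\lesssim\|P_0b\|^2+n^{-d}\log^{4q}n\lesssim\tau^2+\Delta^2/L^2.\tag{6.21}$$

The expectation of $\langle e-\bar e,P^\circ(e-\bar e)\rangle/\bar v^2$ is the sum of $\langle y,P^\circ y\rangle$ and the expectation in (6.21). By [T4] and Lemma 6.2, this sum is $O(\tau^2)$. Comparing with (6.20) gives $\Delta\log n\lesssim\tau$, that is, $\Delta\lesssim\rho$.

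Thus $H$ is within $O(\rho)$ of a constant on each window. The constants of consecutive windows in a chain differ by $O(\rho)$, because those windows share at least half their points. It follows that $\Delta_n(H)\lesssim\rho$. $\square$

### 6.3. Proofs of Corollary 3.3 and Theorem 4.1

For the corollary, reject when $\mathcal C_n$ meets the set $\mathcal F$ of Theorem 3.1. This test accepts with probability at most $\alpha$ under each $H\in\mathcal F$. It therefore rejects with probability at least $1-2\alpha$ under $h$. With $\mathbb P_{h,1}$-probability at least $1-3\alpha$, the set $\mathcal C_n$ thus contains both $h$ and a member of $\mathcal F$. $\square$

For the theorem, suppose that $\mathbb E\bar e\asymp n^{-2\bar H}$ in the window defining $\widehat h$. By Markov's inequality and (6.10), the variables $n^{2\bar H}\bar e$ and $X^2(t_*)$, and their reciprocals, are uniformly bounded in probability. Hence there is $C_0$ such that

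$$\mathbb P\big(|\widehat h_0-\bar H|\le C_0/\log n\big)\ge1-\alpha/2.\tag{6.22}$$

At most $2C_0+1$ values of $\widehat h_0$ satisfy the inequality in (6.22).

For constant $H$ the supposition holds, with $C_0$ independent of $K$. Theorem 3.2(i) and a union bound give size at most $\alpha$ when $K$ is large enough.

Fix that $K$, and suppose $\Phi_n^*$ accepts with probability greater than $\alpha$ under some $H\in\mathcal H_p$. Then so does $\Phi_n(h_-)$, and (6.17) verifies the supposition. By (6.22), there is a nonrandom $h_0$ with $|h_0-\bar H|\le C_0/\log n$ for which $\Phi_n(h_0)$ accepts with probability at least $\alpha/(4C_0+2)$. Theorem 3.2(ii) now gives $\Delta_n(H)\lesssim\rho_n(h_0)\asymp\rho_n(\bar H)$. $\square$

## REFERENCES

[1] Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8** 577–606.

[2] Bardet, J.-M. and Surgailis, D. (2013). Nonparametric estimation of the local Hurst function of multifractional Gaussian processes. *Stochastic Process. Appl.* **123** 1004–1045.

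[3] Benassi, A., Jaffard, S. and Roux, D. (1997). Elliptic Gaussian random processes. *Rev. Mat. Iberoam.* **13** 19–90.

[4] Bertrand, P. R., Combes, J.-L., Dury, M.-E. and Hadouni, D. (2018). Overfitting of Hurst estimators for multifractional Brownian motion: A fitting test advocating simple models. *Risk Decis. Anal.* **7** 31–49.

[5] Bibinger, M. (2020). Cusum tests for changes in the Hurst exponent and volatility of fractional Brownian motion. *Statist. Probab. Lett.* **161** 108725.

[6] Brutsche, J. and Riepl, L. (2026). Sharp adaptive nonparametric testing for constant volatility. arXiv:2604.25668.

[7] Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8** 233–248.

[8] Dipierro, S., Savin, O. and Valdinoci, E. (2017). All functions are locally $s$-harmonic up to a small error. *J. Eur. Math. Soc.* **19** 957–966.

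[9] Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory* **18** 1139–1171.

[10] Herbin, E. (2006). From $N$ parameter fractional Brownian motions to $N$ parameter multifractional Brownian motions. *Rocky Mountain J. Math.* **36** 1249–1284.

[11] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

[12] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge Univ. Press, Cambridge.

[13] Mandelbrot, B. B. and Van Ness, J. W. (1968). Fractional Brownian motions, fractional noises and applications. *SIAM Rev.* **10** 422–437.

[14] Mies, F. and Wilkens, B. (2025). Rough Hurst function estimation. arXiv:2511.10103.

[15] Peltier, R. F. and Lévy Véhel, J. (1995). Multifractional Brownian motion: Definition and preliminary results. INRIA Research Report 2645.

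[16] Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34** 229–253.

[17] Shen, J. and Hsing, T. (2020). Hurst function estimation. *Ann. Statist.* **48** 838–862.
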